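# A Short Proof of the Extended Extremal Principle for Infinite Collections of Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the primal-dual criteria of Kruger and López for approximate stationarity of finite and infinite collections of sets. The setting is theirs: a Banach space and an abstract subdifferential with a fuzzy sum rule. To obtain normals, the sets must be closed in a common neighbourhood of the reference point, and an example shows that this cannot be omitted. After the usual applications of the Ekeland principle and the sum rule, one substitution into the subgradient inequality completes the proof. No subdifferential of a norm is computed, and no convex sum or chain rule is used. The constants, the localization of the normals and the growth conditions on finite subcollections are all preserved.

**Keywords** extremal principle · approximate stationarity · normal cone · Ekeland variational principle · Asplund space

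**Mathematics Subject Classification (2000)** 49J52 · 49J53 · 49K27 · 58E30

## 1 Introduction

Since the work of Dubovitskii and Milyutin [1], optimality conditions have commonly been derived by separating sets that barely meet. For closed nonconvex sets, separation is supplied by the *extremal principle* of Kruger and Mordukhovich [2], which was extended to Asplund spaces in [3]; see also [4]. Kruger [5, 6] showed that its conclusion is equivalent to a primal property, now called *approximate stationarity*. This equivalence is the *extended extremal principle*.

Kruger and López [7] carried it over to infinite collections. Their criteria [7, Theorems 4.3 and 4.5] rest on one statement about finitely many sets [7, Theorem 3.1], whose constants do not depend on the number of sets. Its difficult half concerns closed sets that fail to meet in a ball of radius $\rho$ after translations of size less than $\alpha\rho$. It produces normals $x_i^*$ with $\|\sum x_i^*\|<\alpha\sum\|x_i^*\|$.

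This statement has since been absorbed into more general separation theorems. Bui and Kruger [8, Theorem 6.1] unified it with the results of Zheng and Ng [9], using a geometric form of the Ekeland principle. Cuong and Kruger [10, Theorem 3.1] gave a streamlined treatment with arbitrary product norms, on which the recent article [11] relies. The proofs in [7] and [10] describe the subdifferentials of a distance-type function and of the Ekeland perturbation separately. To reach the inequality above, one must then control how the errors affect both of its sides.

In this article, that part of the argument is replaced by a single substitution. We keep the function, the weighted norm and the Ekeland step of [7]. We then test a subgradient on steps that cancel the residual while translating all the points by a common vector. The required inequality, including the nontriviality of the normals, follows at once. Estimating subgradients along descent directions is a familiar device, for instance in the theory of slopes [12]. The contribution here is the choice of directions, which we have not seen in earlier proofs of this theorem.

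Section 2 collects the definitions and assumptions. Section 3 proves the theorem for finite collections and compares the proof with the earlier ones. Section 4 deduces the criteria for infinite collections and explains the closedness assumption.

## 2 Preliminaries

Throughout, $X$ is a real Banach space with closed unit ball $\mathbb B$, and $B_r(x)$ is the closed ball with centre $x$ and radius $r$. The indicator function $\delta_\Omega$ equals $0$ on $\Omega$ and $+\infty$ elsewhere. The Fréchet normal cone to $\Omega$ at $x\in\Omega$ is
$$
N^F_\Omega(x):=\Big\{x^*\in X^*\ \Big|\ \limsup_{\Omega\ni v\to x}\frac{\langle x^*,v-x\rangle}{\|v-x\|}\le0\Big\}.
$$

As in [7], $\partial$ is an abstract subdifferential, and $N_\Omega(x):=\partial\delta_\Omega(x)$ for $x\in\Omega$. The following axioms are assumed on $X$ and its finite powers.

- **(A1)** $\partial f(x)$ is a subset of the dual space.
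- **(A2)** For convex $f$, it is the subdifferential of convex analysis.
- **(A3)** It depends only on the values of $f$ near $x$.
- **(A4)** Let $f$ be lower semicontinuous and finite at $x$, let $g$ be convex and Lipschitz, and let $x$ be a local minimizer of $f+g$. For every $\varepsilon>0$, there are $x_1,x_2\in B_\varepsilon(x)$, $x_1^*\in\partial f(x_1)$ and $x_2^*\in\partial g(x_2)$ with $|f(x_1)-f(x)|<\varepsilon$ and $\|x_1^*+x_2^*\|<\varepsilon$.
- **(A5)** $N_\Omega(x)$ is a cone.
- **(A6)** $N_{\Omega_1\times\Omega_2}(x_1,x_2)=N_{\Omega_1}(x_1)\times N_{\Omega_2}(x_2)$.

These axioms are hypotheses of the theorems being reproved. They hold for the Clarke subdifferential in every Banach space. They also hold for the Fréchet subdifferential in every Asplund space, where (A4) is due to Fabian [13]. Since $\varepsilon$ is arbitrary in (A4), any equivalent norm may be used to measure the distances there.

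The only other tool is the Ekeland variational principle [14], in the following form (see [15, Lemma 3.13]).

**Theorem 2.1** *Let $M$ be a closed subset of a Banach space, $f:M\to[0,\infty[$ be continuous, $p_0\in M$ and $\beta>0$. Then there is a $p\in M$ which minimizes $f+\beta\|\cdot-p\|$ on $M$ and satisfies*
$$
f(p)+\beta\|p-p_0\|\le f(p_0).
$$

For a finite index set $J$ and a number $\alpha>0$, we compare the primal condition
$$
\max_{i\in J}\|a_i\|<\alpha\rho\quad\text{and}\quad\bigcap_{i\in J}(\Omega_i-\omega_i-a_i)\cap(\rho\mathbb B)=\emptyset \tag{1}
$$
with the dual condition
$$
\Big\|\sum_{i\in J}x_i^*\Big\|<\alpha\sum_{i\in J}\|x_i^*\|. \tag{2}
$$
Being strict, inequality (2) forces some $x_i^*$ to be nonzero. By (A5), normals satisfying (2) can therefore be scaled so that $\sum\|x_i^*\|=1$ and $\|\sum x_i^*\|<\alpha$.

## 3 Finite Collections of Sets

Let $1<|J|<\infty$. Give $Z:=X^J$ the maximum norm, so that $\|x^*\|=\sum_{i\in J}\|x_i^*\|$ for $x^*=(x_i^*)\in Z^*$. Put
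$$
A:=\prod_{i\in J}\Omega_i,\qquad \omega:=(\omega_i),\qquad a:=(a_i),
$$
and let $\Delta:X\to Z$ be the diagonal map $\Delta u:=(u,\dots,u)$. Then $\|\Delta u\|=\|u\|$ and $\Delta^*x^*=\sum_{i\in J}x_i^*$. Conditions (1) and (2) become, respectively,
$$
\|a\|<\alpha\rho\quad\text{and}\quad\omega+a+\Delta u\notin A\ \text{ for all }u\in\rho\mathbb B, \tag{3}
$$
$$
\|\Delta^*x^*\|<\alpha\|x^*\|. \tag{4}
$$

**Theorem 3.1** *Let $1<|J|<\infty$, $\omega_i\in\Omega_i\subset X$ $(i\in J)$ and $\alpha>0$.*

(i) *If $x_i^*\in N^F_{\Omega_i}(\omega_i)$ $(i\in J)$ satisfy (2), then for every sufficiently small $\rho>0$ there are $a_i\in X$ $(i\in J)$ satisfying (1).*

(ii) *Suppose that $\rho>0$ and $a_i\in X$ $(i\in J)$ satisfy (1), and that the sets $\Omega_i\cap B_{(1+\alpha)\rho}(\omega_i)$ are closed. Then there are $x_i\in\Omega_i$ with $\|x_i-\omega_i\|<(1+\alpha)\rho$ and $x_i^*\in N_{\Omega_i}(x_i)$ $(i\in J)$ satisfying (2).*

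Part (i) is the easy half. Its proof is that of [7], written in product notation.

*Proof* (i) By (4), there is a $b\in Z$ with $\|b\|<\alpha$ and $c:=\langle x^*,b\rangle-\|\Delta^*x^*\|>0$. Put $a:=\rho b$. Every point $v=\omega+a+\Delta u$ with $u\in\rho\mathbb B$ satisfies
$$
\|v-\omega\|\le(1+\alpha)\rho\quad\text{and}\quad\langle x^*,v-\omega\rangle\ge c\rho .
$$
By the definition of $N^F$, applied in each coordinate, the supremum of $\langle x^*,\cdot-\omega\rangle$ over $A\cap B_{(1+\alpha)\rho}(\omega)$ is $o(\rho)$. Hence, for small $\rho$, no such $v$ lies in $A$. This is (3).

(ii) On $X\times Z$, define a norm and an affine *residual* by
$$
\|(u,v)\|:=\max\Big\{\|u\|,\frac{\|v\|}{1+\alpha}\Big\},\qquad R(u,v):=\omega+a+\Delta u-v .
$$
Put $p_0:=(0,\omega)$ and $M:=(X\times A)\cap B_\rho(p_0)$. The set $M$ is closed by assumption. By (3), $R$ does not vanish on $M$, and $\beta:=\|R(p_0)\|/\rho=\|a\|/\rho$ lies in $]0,\alpha[$.

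Theorem 2.1 gives a point $p\in M$ which minimizes the convex Lipschitz function
$$
g:=\|R(\cdot)\|+\beta\|\cdot-p\|
$$
on $M$ and satisfies $\|R(p)\|+\beta\|p-p_0\|\le\beta\rho$. Since $R(p)\ne0$, we have $\|p-p_0\|<\rho$.

Apply (A4) to $\delta_M+g$ at $p$. We obtain points $(u,x)\in M$ and $q$, so close to $p$ that $\|(u,x)-p_0\|<\rho$ and $R(q)\neq0$, and functionals $m^*\in N_M(u,x)$ and $q^*\in\partial g(q)$ with
$$
\|m^*+q^*\|<\alpha-\beta. \tag{5}
$$
In particular, $\|x-\omega\|<(1+\alpha)\rho$. Near $(u,x)$, the set $M$ coincides with $X\times A$. So (A3), (A6) and (A2) give $m^*=(0,x^*)$ with $x_i^*\in N_{\Omega_i}(x_i)$ for all $i\in J$.

It remains to verify (4). Put $w:=R(q)$ and $t:=\|w\|/\alpha>0$. For any $h\in t\mathbb B$, the step
$$
s:=(h,\ w+\Delta h)\qquad\text{satisfies}\qquad\|s\|\le t\quad\text{and}\quad R(q+s)=0. \tag{6}
$$
The subgradient inequality for $g$, which holds on the whole space, yields
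$$
\langle q^*,s\rangle\le g(q+s)-g(q)\le-\|w\|+\beta\|s\|\le-(\alpha-\beta)t .
$$
Therefore,
$$
\langle x^*,w+\Delta h\rangle=\langle m^*+q^*,s\rangle-\langle q^*,s\rangle\ge\big(\alpha-\beta-\|m^*+q^*\|\big)\,t .
$$
The right-hand side is independent of $h$ and is positive by (5). Taking the infimum over $h\in t\mathbb B$, we get
$$
t\|\Delta^*x^*\|<\langle x^*,w\rangle\le\alpha t\|x^*\|,
$$
which is (4). □

**Remark 3.2** Theorem 3.1 contains [7, Theorem 3.1]. Part (ii) is stated there for $\omega_i\in B_{\varepsilon_1}(\bar x)$ and $\rho<\varepsilon_2/(1+\alpha)$, where $\varepsilon_1+\varepsilon_2\le\varepsilon$. These conditions give $B_{(1+\alpha)\rho}(\omega_i)\subset B_\varepsilon(\bar x)$. Hence, when the sets $\Omega_i\cap B_\varepsilon(\bar x)$ are closed, our theorem applies and gives $x_i\in B_\varepsilon(\bar x)$. Scaling gives the normalized form of (2). The wording in [7] is that these sets are "closed near $\bar x$", but the proof there uses their closedness, and Example 4.4 shows that this reading is needed.

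**Remark 3.3** After the Ekeland step, the proof in [7] has four further components:

1. splitting a subgradient of $g$ between its two summands;
2. describing the subdifferential of $\|R(\cdot)\|$, by the convex chain rule and the formula for the subdifferential of a norm;
3. estimating the subdifferential of the perturbation in the dual weighted norm;
4. bounding $\sum\|x_i^*\|$ from below and $\|\sum x_i^*\|$ from above, with tolerances tuned so that the quotient stays below $\alpha$.

Analogues of the first three appear in [10, proof of Theorem 3.1, Claims 3 and 5]. That theorem yields functionals close to the normal cones, so an estimate of the fourth kind is still needed to reach (2).

Substitution (6) replaces all four. It never establishes $\|x^*\|\approx1$, because the homogeneous inequality (4) does not need it. The theorems of [8–10] also contain an additional condition aligning the dual and primal vectors. That condition is not part of the results of [7], and we do not reprove it.

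## 4 Infinite Collections of Sets

Let $\mathbf\Omega=\{\Omega_i\}_{i\in I}$ be a collection of subsets of $X$, where $|I|>1$ and $I$ may be infinite, and let $\bar x\in\bigcap_{i\in I}\Omega_i$. Where indicated, we assume local closedness in the following sense.

**(C)** There is an $r>0$ such that $\Omega_i\cap B_r(\bar x)$ is closed for every $i\in I$.

This holds if the sets are closed, or if $I$ is finite and each set is locally closed near $\bar x$.

### 4.1 Finite Subsystems

Put $\mathcal J:=\{J\subset I\mid 1<|J|<\infty\}$. For $J\in\mathcal J$ and $\alpha,\varepsilon>0$, consider the following statements.

- $\mathrm P(J,\alpha,\varepsilon)$: condition (1) holds for some $\rho\in\,]0,\varepsilon[$, $\omega_i\in\Omega_i\cap B_\varepsilon(\bar x)$ and $a_i\in X$ $(i\in J)$.
- $\mathrm D(J,\alpha,\varepsilon)$: condition (2) holds for some $x_i\in\Omega_i\cap B_\varepsilon(\bar x)$ and $x_i^*\in N_{\Omega_i}(x_i)$ $(i\in J)$.
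- $\mathrm D^F(J,\alpha,\varepsilon)$: the previous statement holds with $N^F$ in place of $N$.

Each remains true when $\alpha$ or $\varepsilon$ is increased. Theorem 3.1 (i) gives
$$
\mathrm D^F(J,\alpha,\varepsilon)\ \Longrightarrow\ \mathrm P(J,\alpha,\varepsilon). \tag{7}
$$
For the data in $\mathrm P(J,\alpha,\varepsilon)$, we have $B_{(1+\alpha)\rho}(\omega_i)\subset B_{(2+\alpha)\varepsilon}(\bar x)$. So, under (C), Theorem 3.1 (ii) gives
$$
\mathrm P(J,\alpha,\varepsilon)\ \Longrightarrow\ \mathrm D\big(J,\alpha,(2+\alpha)\varepsilon\big)\qquad\text{whenever }(2+\alpha)\varepsilon\le r. \tag{8}
$$

With the convention $\inf\emptyset=+\infty$, define
$$
\hat\theta[\mathbf\Omega](\bar x):=\sup_{\varepsilon>0}\ \inf\{\alpha>0\mid \mathrm P(J,\alpha,\varepsilon)\text{ holds for some }J\in\mathcal J\}.
$$
Define $\hat\eta[\mathbf\Omega](\bar x)$ and $\hat\eta^F[\mathbf\Omega](\bar x)$ in the same way from $\mathrm D$ and $\mathrm D^F$.

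These are the constants (28) and (29) of [7]. Indeed, the inner infimum in (28) is that of $\theta_\rho/\rho$, where $\theta_\rho$ is the supremum of all $\tau\ge0$ such that the intersection in (1) is nonempty whenever $\max\|a_i\|\le\tau$. Thus $\theta_\rho<\alpha\rho$ exactly when (1) holds for some $a_i$. For (29), it suffices to normalize (2).

**Theorem 4.1** *Let $\bar x\in\bigcap_{i\in I}\Omega_i$ and $|I|>1$.*

(i) $\hat\theta[\mathbf\Omega](\bar x)\le\hat\eta^F[\mathbf\Omega](\bar x)$.

(ii) *If (C) holds, then* $\hat\theta[\mathbf\Omega](\bar x)\ge\hat\eta[\mathbf\Omega](\bar x)$.

*Proof* Part (i) follows from (7). For (ii), let $\alpha>\hat\theta[\mathbf\Omega](\bar x)$. For every $\varepsilon>0$, some $J$ satisfies $\mathrm P(J,\alpha,\varepsilon)$. For small $\varepsilon$, the same $J$ satisfies $\mathrm D(J,\alpha,(2+\alpha)\varepsilon)$ by (8). Hence $\hat\eta[\mathbf\Omega](\bar x)\le\alpha$. □

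### 4.2 Finite Subsystems with Growth Condition

Let $\Phi:\mathbb R_+\to\mathbb R_+\cup\{+\infty\}$ be any function. Call a pair $(\alpha,J)$ *$\varepsilon$-admissible* if $0<\alpha<\varepsilon$, $J\in\mathcal J$ and $|J|<\Phi(\alpha)$.

**Definition 4.1** [7] The collection $\mathbf\Omega$ is *approximately $\Phi$-stationary* at $\bar x$ iff, for every $\varepsilon>0$, some $\varepsilon$-admissible pair satisfies $\mathrm P(J,\alpha,\varepsilon)$. Replacing $\mathrm P$ by $\mathrm D$ or $\mathrm D^F$ defines *normal* or *Fréchet normal approximate $\Phi$-stationarity*, respectively.

**Theorem 4.2** *Let $\bar x\in\bigcap_{i\in I}\Omega_i$ and $|I|>1$.*

(i) *If $\mathbf\Omega$ is Fréchet normally approximately $\Phi$-stationary at $\bar x$, then it is approximately $\Phi$-stationary at $\bar x$.*

(ii) *If (C) holds and $\mathbf\Omega$ is approximately $\Phi$-stationary at $\bar x$, then it is normally approximately $\Phi$-stationary at $\bar x$.*

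*In each case, for every $\varepsilon>0$, one $\varepsilon$-admissible pair $(\alpha,J)$ serves for both properties.*

*Proof* Part (i) follows from (7). For (ii), given $\varepsilon>0$, put $\varepsilon':=\min\{\varepsilon,r,1\}/3$ and take an $\varepsilon'$-admissible pair satisfying $\mathrm P(J,\alpha,\varepsilon')$. This pair is $\varepsilon$-admissible and satisfies $\mathrm P(J,\alpha,\varepsilon)$. Since $(2+\alpha)\varepsilon'\le\min\{\varepsilon,r\}$, it also satisfies $\mathrm D(J,\alpha,\varepsilon)$ by (8). □

Theorem 4.2 is [7, Theorem 4.5]. For $\Phi\equiv+\infty$, the three properties in Definition 4.1 mean that $\hat\theta$, $\hat\eta$ and $\hat\eta^F$, respectively, vanish. This case, together with Theorem 4.1, gives [7, Theorem 4.3], including its assertions about a common set of indices. Taking $\partial$ to be the Fréchet subdifferential, we obtain the extended extremal principle [7, Theorems 2.3 and 2.4].

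**Corollary 4.3** *Let $X$ be Asplund, $\bar x\in\bigcap_{i\in I}\Omega_i$ and $|I|>1$, and let (C) hold. Then $\hat\theta[\mathbf\Omega](\bar x)=\hat\eta^F[\mathbf\Omega](\bar x)$. For every $\Phi$, approximate $\Phi$-stationarity at $\bar x$ is equivalent to Fréchet normal approximate $\Phi$-stationarity at $\bar x$. When they hold, a common pair $(\alpha,J)$ can be chosen for each $\varepsilon>0$.*

The hypothesis in [7] is that the sets are "locally closed near $\bar x$". We have read this as (C), with one neighbourhood for all the sets. If the neighbourhood may depend on $i$, the conclusions fail.

**Example 4.4** Let $X=\mathbb R$, $N=N^F$, $\bar x=0$ and
$$
\Omega_i:=\mathbb Q\cup[-1/i,1/i],\qquad i=1,2,\dots
$$
Each set is locally closed near $0$. Each is also dense in $\mathbb R$, so all its Fréchet normals are zero. Thus (2) never holds, and $\hat\eta^F[\mathbf\Omega](0)=+\infty$.

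Given $\alpha,\varepsilon>0$, choose a rational $y\in\,]0,\varepsilon[$ and an index $i>2/y$. Put $J:=\{i,i+1\}$, $\rho:=y/2$, $\omega_i=\omega_{i+1}:=y$ and $a_i:=0$, and take an irrational $a_{i+1}\in\,]0,\alpha\rho[$. Suppose that $u$ belongs to the intersection in (1). Then $y+u\in\Omega_i$ and $y+u+a_{i+1}\in\Omega_{i+1}$ both exceed $1/i$, so both are rational, which is impossible. Hence $\mathrm P(J,\alpha,\varepsilon)$ holds, and $\hat\theta[\mathbf\Omega](0)=0$.

The same pair of sets shows that, in Remark 3.2, closedness in some smaller neighbourhood of $\bar x$ would not suffice.

## 5 Concluding Remarks

The criteria of [7] follow from one application of the Ekeland principle, one application of (A4), and substitution (6). The substitution also accounts for the constants. The radius $(1+\alpha)\rho$ comes from the triangle inequality $\|w+\Delta h\|\le(1+\alpha)t$. The number of sets never enters, because the diagonal map has norm one for every $J$.
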